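# Sharp decay exponents of the Heavy Ball method for smooth quasi-strongly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aujol, Dossal and Rondepierre proved that, on a $\mu$-quasi-strongly convex function with a unique minimizer, the Heavy Ball ODE with friction $\alpha\le3\sqrt{\mu/2}$ decreases the objective with exponent $2\alpha/3$, and that an $L$-Lipschitz gradient adds a relative gain of order $\kappa=\mu/L$. We prove a strictly larger exponent for every $\alpha<3\sqrt{\mu/2}$ and every $L>\mu$, without assuming uniqueness. For convex functions the gain is of order $\sqrt\kappa$. The new exponent is exactly optimal, for all parameters, when smoothness is imposed only between a point and its nearest minimizers. For globally $L$-Lipschitz gradients the gain is optimal to leading order as $L\to\infty$ or $\alpha\to0$, and we determine the best exponent over all frictions when $L\ge2.53\mu$. Finally, we give a proximal Heavy Ball scheme with rate $1-(2-o(1))\sqrt\kappa$ on convex, quasi-strongly convex composite functions. The constant $2$ is optimal.

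**Key-words** Heavy Ball method, quasi-strong convexity, Lyapunov function, worst-case rate, composite optimization.

## 1 Introduction

Consider the minimization of a $C^1$ function $F:\mathbb R^d\to\mathbb R$ with minimum value $F^*$ and a nonempty set of minimizers $X^*$. Polyak's Heavy Ball method [11] is modeled by the ODE

$$\ddot x(t)+\alpha\dot x(t)+\nabla F(x(t))=0,\qquad\alpha>0.\tag{1}$$

We look for the largest exponent $\rho$ such that $F(x(t))-F^*=\mathcal O(e^{-\rho t})$ on a given class of functions.

For the class $q\mathcal S_\mu$ of quasi-strongly convex functions, the reference result is due to Aujol, Dossal and Rondepierre [1, Theorems 1 and 2]. Assuming a unique minimizer, they obtain $\rho=2\alpha/3$ for $\alpha\le3\sqrt{\mu/2}$, and $\rho=\alpha-\sqrt{\alpha^2-4\mu}$ for larger $\alpha$. The second value is attained by a quadratic. They improve the first when $\nabla F$ is $L$-Lipschitz, but give no matching example for that improvement.

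Since then, Pasechnyuk-Vilensky and Takáč [9] have shown that $2\alpha/3$ remains optimal on the union of the smooth strongly convex classes over all finite $L$. Sanz-Serna and Zygalakis [12] use $L$ to improve Lyapunov estimates under strong convexity. Gupta and Wojtowytsch [4] allow a $C^2$ manifold of minimizers, with $\rho=\sqrt\mu$ at $\alpha=2\sqrt\mu$. These works leave several questions on $q\mathcal S_\mu$:

1. How much does a given $L$ add to the exponent $2\alpha/3$?
2. Does the answer depend on whether $F$ is convex?
3. Can a friction tuned to $L$ beat the exponent $\sqrt{2\mu}$?
4. Does the optimal discrete rate of the strongly convex case survive on this larger class?

Our main result, Theorem 1, gives a new exponent as the root of an explicit algebraic equation. The comparison with [1] is easiest to read in two limits. In both, each exponent is described by one number $k$ depending on $\kappa=\mu/L$:

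$$\rho-\frac{2\alpha}3\sim\frac{2\alpha}9\Big(1-\frac{2\alpha^2}{9\mu}\Big)k\quad(L\to\infty),\qquad\quad\rho\sim\frac{2\alpha}{3-k}\quad(\alpha\to0).\tag{2}$$

| Hypotheses besides $q\mathcal S_\mu$ and an $L$-Lipschitz gradient | Reference | Value of $k$ | Optimal in (2) |
|---|---|---|---|
| unique minimizer | [1, Th. 2] | $\frac{2\kappa}{1+\kappa}$ | no |
| none | Th. 1 and 3 | $\frac{\kappa}{\sqrt{2+2\kappa}-1}$ | yes |
| $F$ convex | Th. 1 and 3 | $\sqrt\kappa$ | yes |

Thus convexity, which does not affect the exponent when $L=\infty$, changes the order of the gain. Theorem 2 shows that our exponent is exact for all parameters under the hypotheses of Theorem 1. Theorem 4 addresses the third question: for convex functions the answer is yes if $L<2.5\mu$ and no if $L\ge2.53\mu$.

For algorithms, the next table lists rates $q$ such that the error is $\mathcal O(q^n)$. All functions in it are convex.

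| Hypotheses | Reference | Value of $q$ |
|---|---|---|
| strongly convex, composite | [1, Th. 7] | $1-(\sqrt2-o(1))\sqrt\kappa$ |
| strongly convex, smooth or composite | [15], [14] | $(1-\sqrt\kappa)^2$ (squared distance) |
| $q\mathcal S_\mu$, all iterates have the same projection on $X^*$ | [8] | $1-\sqrt\kappa$ |
| quadratic growth, composite | [2] | $1-(\frac12-o(1))\sqrt\kappa$ |
| $q\mathcal S_\mu$, composite | Th. 5 | $1-(2-o(1))\sqrt\kappa$ |

Section 2 sets out the hypotheses. Sections 3 and 4 state the continuous and discrete results, and Section 5 contains their proofs.

## 2 Preliminaries: relaxing strong convexity and smoothness

Given $x$, we write $x^*$ for any nearest point to $x$ in $X^*$, and set

$$u=x-x^*,\qquad D=\langle\nabla F(x),u\rangle-(F(x)-F^*).$$

**Definition 1** (Quasi-strong convexity [8]). *A $C^1$ function $F$ belongs to $q\mathcal S_\mu$ if, for all such pairs $(x,x^*)$,*

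$$2D\ge\mu\|u\|^2.\tag{3}$$

Neither $F$ nor $X^*$ has to be convex. Throughout, $m\le0<\mu<L$ and $\ell=L-m$.

**Definition 2.** *We write $F\in\mathcal C(m,L)$ if $F-\frac m2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are convex. We write $F\in\mathcal H(m,L)$ if, for all pairs $(x,x^*)$,*

$$2D\ge m\|u\|^2+\tfrac1\ell\|\nabla F(x)-mu\|^2.\tag{4}$$

So $\mathcal C(-L,L)$ consists of the functions with $L$-Lipschitz gradient, and $\mathcal C(0,L)$ of the convex ones among them. Condition (4) relaxes smoothness in the same way as (3) relaxes strong convexity.

**Lemma 1.** *Every $F\in\mathcal C(m,L)$ with a minimizer belongs to $\mathcal H(m,L)$. Every $F\in q\mathcal S_\mu$ satisfies*

$$F(x-\tau u)-F^*\le(1-\tau)(F(x)-F^*)-\tfrac\mu2\tau(1-\tau)\|u\|^2,\qquad\tau\in[0,1].\tag{5}$$

*Moreover, (5) implies the quadratic growth $F(x)-F^*\ge\frac\mu2\|u\|^2$.*

*Proof.* The function $G=F-\frac m2\|\cdot-x^*\|^2$ is convex, has an $\ell$-Lipschitz gradient, and satisfies $\nabla G(x^*)=0$. The classical inequality

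$$G(y)\ge G(x)+\langle\nabla G(x),y-x\rangle+\tfrac1{2\ell}\|\nabla G(x)-\nabla G(y)\|^2\tag{6}$$

at $y=x^*$ is (4).

Next, $x^*$ is a nearest minimizer to $x^*+tu$ for $t\in(0,1]$. By (3), the function $t\mapsto\frac1t(F(x^*+tu)-F^*)-\frac\mu2t\|u\|^2$ is nondecreasing, which gives (5). Finally, divide (5) by $1-\tau$ and let $\tau\to1$. ∎

## 3 The continuous case

A solution of (1) means any $C^2$ solution on $[0,\infty)$. We set $M_0=F(x(0))-F^*+\frac12\|\dot x(0)\|^2$.

### 3.1 Convergence rates

Energies built on a moving nearest minimizer appear in [2, 4]. The next lemma rests on the classical semiconcavity of the squared distance. It lets us differentiate as if that minimizer were fixed.

**Lemma 2.** *Let $x$ solve (1), and let $A,B,C,\rho$ be real with $B\ge0$. For $p\in X^*$ set*

$$V_p=F(x)-F^*+A\|\dot x\|^2+B\langle x-p,\dot x\rangle+C\|x-p\|^2.$$

*Assume that $V_p'(t)+\rho V_p(t)\le0$ whenever $p$ is nearest to $x(t)$. Then $V_p(t)\le e^{-\rho t}V_{p_0}(0)$ for almost every $t$, every $p$ nearest to $x(t)$ and every $p_0$ nearest to $x(0)$.*

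*Proof.* Let $h_p=\frac12\|x-p\|^2$ and $h=\min_ph_p$. On a bounded time interval the minimum can be restricted to a compact set of points $p$. Hence $h-Kt^2$ is Lipschitz and concave there, for some $K$. The right derivative $h'_+$ is therefore right-continuous and locally of bounded variation, and the singular part of its derivative is nonpositive.

At almost every $t$, $h$ has a second order expansion. If $p$ is nearest to $x(t)$, then $h_p$ touches $h$ from above at $t$, so $h'(t)=h_p'(t)$ and $h''(t)\le h_p''(t)$.

Set $V=F(x)-F^*+A\|\dot x\|^2+Bh'_++2Ch$. Since $B\ge0$, the derivative of $e^{\rho t}V$ is a nonpositive measure. We conclude using $V(t)=V_p(t)$ almost everywhere and $V(0)\le V_{p_0}(0)$. ∎

Let $\sigma_Q=\frac12\big(\alpha-\sqrt{(\alpha^2-4\mu)_+}\big)$, so that $2\sigma_Q$ is the exponent of the quadratic $\frac\mu2\|x\|^2$. If $\alpha<3\sqrt{\mu/2}$, the interval $I=(\alpha/3,\sigma_Q)$ is nonempty. For $\sigma\in I$ define

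$$E(\sigma)=\frac{(\alpha-2\sigma)(\mu-\alpha\sigma+\sigma^2)}{3\sigma-\alpha},\qquad\Lambda(\sigma)=\mu+2E(\sigma)+\frac{E(\sigma)\big(E(\sigma)+\sigma(\alpha-2\sigma)\big)}{\mu-m}.$$

On $I$, the function $E$ decreases from $+\infty$ to $0$, and $\sigma(\alpha-2\sigma)$ is positive and decreasing. So $\Lambda$ decreases from $+\infty$ to $\mu$, and there is a unique $\sigma_*\in I$ with

$$\Lambda(\sigma_*)=L.\tag{7}$$

**Theorem 1.** *Let $F\in q\mathcal S_\mu$ and let $x$ solve (1).*

*(i) For every $\alpha>0$ and $t\ge0$, $\;F(x(t))-F^*\le9M_0e^{-2\min(\alpha/3,\,\sigma_Q)t}$.*

*(ii) If $\alpha<3\sqrt{\mu/2}$ and $F\in\mathcal H(m,L)$, then for every $t\ge0$,*

$$F(x(t))-F^*\le\frac{8\mu M_0}{\mu-\alpha\sigma_*+\sigma_*^2}\,e^{-2\sigma_*t}.$$

*In particular, (ii) holds with $m=-L$ if $\nabla F$ is $L$-Lipschitz, and with $m=0$ if $F$ is also convex.*

Part (i) carries the exponents of [1, Theorem 1] over to any set of minimizers. Part (ii) is the main statement.

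To compare, the proof of [1, Theorem 2] gives the exponent $2\sigma$ with $\sigma=\alpha\frac{1+\beta}{3+\beta}$, for any $\beta\in(0,\kappa)$ such that $2\alpha^2(1-\beta^2)\le(3+\beta)^2(\mu-\beta L)$. This condition is equivalent to $L\le\mu+2E(\sigma)$, which forces $\sigma\in I$ and $\Lambda(\sigma)>L$. Hence $\sigma<\sigma_*$: the improvement is strict, even against the best admissible $\beta$.

### 3.2 Optimality of the decays

**Theorem 2.** *For all $m\le0<\mu<L$ and $\alpha<3\sqrt{\mu/2}$, there are a function $F\in q\mathcal S_\mu\cap\mathcal H(m,L)$ on $\mathbb R^2$ with a unique minimizer and a solution of (1) such that $F(x(t))-F^*=Ce^{-2\sigma_*t}$ with $C>0$.*

We turn to the smaller classes defined by a global Lipschitz constant. For $m\in\{0,-L\}$, let $\rho_m(\alpha,\mu,L)$ be the supremum of the exponents valid for all dimensions, all $F\in q\mathcal S_\mu\cap\mathcal C(m,L)$ and all solutions of (1).

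**Theorem 3.** *Let $k=\sqrt\kappa$ if $m=0$, and $k=\kappa/(\sqrt{2+2\kappa}-1)$ if $m=-L$. Then both $\rho=\rho_m$ and $\rho=2\sigma_*$ satisfy (2). The first limit is taken with $\mu$ and $\alpha<3\sqrt{\mu/2}$ fixed, and the second with $\mu<L$ fixed.*

**Theorem 4.** *If $L\ge2.53\mu$ and $m\in\{0,-L\}$, then $\max_{\alpha>0}\rho_m=\sqrt{2\mu}$, attained at $\alpha=3\sqrt{\mu/2}$. If $L<2.5\mu$, then $\sup_{\alpha>0}\rho_0>\sqrt{2\mu}$.*

The examples behind Theorems 3 and 4 have a unique minimizer, so both theorems also hold for the class studied in [1]. We do not claim that $\rho_m=2\sigma_*$ at fixed $\alpha$ and $L$.

## 4 The discrete case

Let $F=f+\psi$, where $f$ is convex with $L$-Lipschitz gradient, $\psi$ is proper, convex and lower semicontinuous, and $X^*\neq\emptyset$. For such functions we take (5) as the definition of quasi-strong convexity. It holds in particular when $f$ is $\mu$-strongly convex, which is the setting of [1, Theorem 7] and [14].

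Fix $\varepsilon\in(0,1)$ and set

$$\gamma=1-\varepsilon,\qquad r=\gamma\sqrt\kappa,\qquad\beta=1-3r,\qquad\theta=\beta\gamma/2,\qquad g_n=\nabla f(y_n)/L.$$

Starting from $y_{-1}\in\operatorname{dom}\psi$, let $x_0=\operatorname{prox}_{\psi/L}(y_{-1}-g_{-1})$, $s_0=y_{-1}-g_{-1}-x_0$ and $v_0=0$. Then iterate

$$\begin{cases}y_n=x_n+v_n,\\ z_n=y_n+\beta v_n-(1+2\theta)g_n-\theta s_n,\\ x_{n+1}=\operatorname{prox}_{(1+\theta)\psi/L}(z_n),\qquad s_{n+1}=(z_n-x_{n+1})/(1+\theta),\\ v_{n+1}=\beta v_n-\theta(2g_n+s_n+s_{n+1}).\end{cases}\tag{8}$$

Each step uses one gradient and one proximal operator. The scheme discretizes $\ddot x+3r\dot x+\frac{2\gamma}L\nabla F(x)=0$ with unit time step. The factor $2$ in the force comes from (6), as in the optimized gradient and triple momentum methods [6, 15].

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there are $K_\varepsilon,\kappa_\varepsilon>0$, depending only on $\varepsilon$, with the following property. If $F=f+\psi$ satisfies (5) and $\kappa\le\kappa_\varepsilon$, then for all $n\ge0$,*

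$$F(x_n)-F^*\le K_\varepsilon\big(1-2(1-\varepsilon)\sqrt\kappa+K_\varepsilon\kappa\big)^n\,(F(y_{-1})-F^*).$$

The constant $2$ cannot be increased. By [3, Corollary 3], every deterministic method making $n$ first order oracle calls has worst-case error at least $\frac\mu2(1-\sqrt\kappa)^{2n}R^2$ on $\mu$-strongly convex functions with $L$-Lipschitz gradient on $\mathbb R^{2n+1}$, where $R$ bounds the initial distance to the minimizer. Theorem 5 concerns the leading constant only: for strongly convex $f$, the distance bounds of [14] are more precise.

## 5 Proofs

In Sections 5.1 to 5.5 we write, for $0<\sigma\le\sigma_Q$,

$$\delta=\alpha-2\sigma,\qquad a_0=\sigma(\alpha-\sigma)=\sigma^2+\sigma\delta\le\mu.$$

For $\sigma\in I$ we have $a_0<\mu$, and we also write

$$\eta=\frac\delta\sigma\in(0,1),\qquad w=\frac{\mu-a_0}{1-\eta},\qquad a=a_0+w.\tag{9}$$

Then $E=\eta w=a-\mu$, and (7) becomes

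$$(a-m)^2+\delta^2w=(\mu-m)\ell.\tag{10}$$

### 5.1 Proof of Theorem 1

Fix a time, and freeze a minimizer $x^*$ that is nearest at that time. Put $\phi=F(x)-F^*$, $g=\nabla F(x)$, $z=\dot x+\sigma u$ and $\mathcal D=\frac d{dt}+2\sigma$. From (1),

$$\dot u+\sigma u=z,\qquad\dot z+\sigma z=a_0u-\delta z-g,\qquad\mathcal D\phi=\langle g,z+\sigma u\rangle-2\sigma D.\tag{11}$$

**Proof of (i).** Let $\sigma=\min(\alpha/3,\sigma_Q)$, so that $2\sigma^2\le a_0\le\mu$. We use the energy of [1],

$$V=\phi-\sigma^2\|u\|^2+\tfrac12\|z+\sigma u\|^2.$$

By (11) and (3),

$$\mathcal DV=\sigma(a_0\|u\|^2-2D)-(\alpha-3\sigma)\|z\|^2\le0.$$

At time $0$, $V\le M_0+\|\dot x\|^2+2\sigma^2\|u\|^2\le3M_0$. Lemma 2 and quadratic growth give $\|\dot x+2\sigma u\|\le\sqrt{6M_0}\,e^{-\sigma t}$ almost everywhere.

The distance $\varrho(t)$ from $x(t)$ to $X^*$ therefore satisfies $\varrho'+2\sigma\varrho\le\sqrt{6M_0}\,e^{-\sigma t}$ almost everywhere. Since $\sigma\varrho(0)\le\sqrt{M_0}$, integration yields $\sigma\varrho\le\sqrt{6M_0}\,e^{-\sigma t}$. Hence $\phi\le V+\sigma^2\varrho^2\le9M_0e^{-2\sigma t}$, and the bound on $\phi$ extends to all $t$ by continuity.

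**Proof of (ii).** Let $\sigma=\sigma_*$. We combine (3) and (4) with a multiplier, in the spirit of [7]. Set

$$\lambda=\frac{1-\eta}{2(a-m)+\delta^2}>0.$$

We first check that $\lambda\ell\le1$. Since $0\le a_0-m\le\ell$, equation (10) gives

$$w\big(2(a-m)+\delta^2\big)\ge(a-m)^2-(a_0-m)^2+\delta^2w\ge(\mu-a_0)\ell=(1-\eta)w\ell,$$

as required.

Let $b=g-au$. Adding (3) and (4) with weights $1-\lambda\ell$ and $\lambda\ell$, and using (10), we obtain

$$\mu\|u\|^2-2D\le-\lambda\big(\|b\|^2+2(a-m)\langle b,u\rangle-\delta^2w\|u\|^2\big).\tag{12}$$

Our energy is $V=V_1+\lambda\sigma\delta V_2$, where

$$V_1=\phi-\tfrac{a_0}2\|u\|^2+\tfrac12\|z+\delta u\|^2,\qquad V_2=\tfrac12\|z\|^2+\tfrac12\|z+\delta u\|^2+w\|u\|^2.$$

The term $V_1$ is the energy of [9, Theorem 3.1]. From (9) and (11),

$$\begin{aligned}\mathcal DV_1&=\sigma\big(\mu\|u\|^2-2D+(1-\eta)\langle b,u\rangle\big),\\ \mathcal DV_2&=-2\langle b,z\rangle-\delta\big(\|z\|^2+w\|u\|^2+\langle b,u\rangle\big).\end{aligned}$$

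Now insert (12). The terms in $\|u\|^2$ cancel, and those in $\langle b,u\rangle$ cancel by the choice of $\lambda$. What remains is

$$\mathcal DV\le-\sigma\lambda\|b+\delta z\|^2\le0.$$

The coefficient of $\langle u,\dot x\rangle$ in $V$ is $\alpha-\sigma+\lambda\sigma\delta\alpha>0$, so Lemma 2 applies.

By quadratic growth, $V\ge(1-a_0/\mu)\phi$. It remains to bound $V(0)$. Since $\sigma\delta\le\mu\le a$, we have $\lambda\sigma\delta\le\frac{1-\eta}2$, and hence $\lambda\sigma\delta w\le\frac\mu2$. Also $\sigma\le\alpha-\sigma\le\sqrt{2\mu}$. So at time $0$, both $\|z\|^2$ and $\|z+\delta u\|^2$ are at most $3(\|\dot x\|^2+\mu\|u\|^2)\le6M_0$. Thus $V(0)\le\phi+6M_0+\frac\mu2\|u\|^2\le8M_0$. ∎

### 5.2 Proof of Theorem 2

Take $\sigma=\sigma_*$, $\omega=\sqrt w$ and $j=\omega/\sigma$, and identify $\mathbb R^2$ with $\mathbb C$. For a positive $2\pi$-periodic $C^1$ function $f$, let

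$$F(re^{i\theta})=\tfrac12r^2f(\theta+j\log r),\qquad F(0)=0.$$

Then $F$ is $C^1$ and $X^*=\{0\}$. Moreover $\nabla F(x)=(f+\frac{j+i}2f')x$ and $2D=(f+jf')|x|^2$. Conditions (3) and (4) therefore say that $(f,f')$ stays in the convex set

$$\mathcal K=\Big\{(p,q):\ p+jq\ge\max\Big(\mu,\ m+\tfrac1\ell\big|p+\tfrac{j+i}2q-m\big|^2\Big)\Big\}.$$

Let $p_0=\mu+2E$ and $q_0=-2\delta\omega$. Then $p_0+jq_0=\mu$ and $p_0+\frac{j+i}2q_0=a-i\delta\omega$, so $(p_0,q_0)\in\mathcal K$ by (10). By (7) we have $\mu<p_0<L$, so $(p_0,0)$ is interior to $\mathcal K$.

For small $\epsilon>0$, let $\varphi$ be the odd $2\pi$-periodic function with $\varphi'(t)=\max(1-|t|/\epsilon,-\epsilon')$ on $[-\pi,\pi]$, where $\epsilon'\in(0,\epsilon)$ is chosen so that $\varphi'$ has mean zero. Then $|\varphi(t)|\le\min(|t|,\epsilon)$. Take $f=p_0+q_0\varphi$.

For $\epsilon\le|t|\le\pi$, the point $(f,f')$ is within $\mathcal O(\epsilon)$ of $(p_0,0)$. For $\tau=|t|/\epsilon\in(0,1]$,

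$$(f,f')=(1-\tau)(p_0,q_0)+\tau\,(p_0+q_0\varphi/\tau,\,0),\qquad|\varphi/\tau|\le\epsilon.$$

So for small $\epsilon$, $f$ is positive and $(f,f')$ stays in $\mathcal K$.

Finally, let $s=-\sigma+i\omega$ and $x(t)=e^{st}$. Along this curve $\theta+j\log r=0$, so $\nabla F(x)=(a-i\delta\omega)x=-(s^2+\alpha s)x$. Thus $x$ solves (1), and $F(x(t))=\frac{p_0}2e^{-2\sigma t}$. ∎

### 5.3 Realizing spirals with a Lipschitz gradient

Sums of spirals serve as worst cases for strongly convex functions in [9, 10], and smooth extension through a maximum of affine functions is standard [13]. The additional difficulty here is that (3) must hold at every point of the extension.

Let $\sigma\in I$, and let $\nu$ be a compactly supported probability measure on frequencies $\omega>0$ with $\int\omega^2d\nu=w$. Equip $H=L^2(\nu;\mathbb C)$ with the scalar product $\langle Z,Z'\rangle=\operatorname{Re}\int\bar ZZ'd\nu$. Define the following functions of $\omega$:

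$$s=-\sigma+i\omega,\quad x_t=e^{st},\quad c=-s^2-\alpha s=\omega^2+a_0-i\delta\omega,\quad Y=\frac{c-m}\ell,\quad P=1-Y.$$

Set $\vartheta=\sqrt{(\mu-m)/\ell}<1$ and $\Gamma=\frac12(\vartheta^2-\|Y\|^2)$. By (9),

$$\langle1,sY\rangle=-\sigma\vartheta^2,\qquad\text{hence}\qquad\langle P,sY\rangle=-2\sigma\Gamma.\tag{13}$$

For $Z\in H$, put

$$\gamma_Z=\langle Z,Y\rangle-\Gamma,\qquad A_t^Z(y)=\langle Zx_t,y\rangle-\gamma_Ze^{-2\sigma t},\qquad\chi_Z(\tau)=\Gamma e^{-2\sigma\tau}-A_0^Z(Yx_\tau).$$

Then $\chi_Z(0)=0$, and (13) gives

$$\chi_Z'(0)=\langle P-Z,sY\rangle,\qquad\partial_tA_t^P(y)\big|_{t=0}=\langle sP,y-Y\rangle.\tag{14}$$

**Lemma 3.** *Let $\nu$ have finite support and let $\Gamma>0$. Let $\mathcal Z\subset H$ be a finite set containing $P$, with $\gamma_Z>0$ and $\chi_Z\ge0$ on $\mathbb R$ for every $Z\in\mathcal Z$. Set $\Phi=\max\big(0,\sup_{t\in\mathbb R,\,Z\in\mathcal Z}A_t^Z\big)$, and assume:*

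*(a) $\langle1,y-Y\rangle\ge0$ whenever $A_0^P(y)=\Phi(y)$;*

*(b) $(1-\vartheta)\gamma_Z\ge\vartheta\|Z\|^2$ for every $Z\in\mathcal Z\setminus\{P\}$.*

*Then $x_t$ solves (1) for some $F\in q\mathcal S_\mu\cap\mathcal C(m,L)$ with $X^*=\{0\}$. In particular, $\rho_m\le2\sigma$.*

*Proof.* Locally uniformly, $A_t^Z\to-\infty$ as $t\to-\infty$, and $A_t^Z\to0$ as $t\to+\infty$. So $\Phi$ is locally the maximum of a compact family of affine functions. Consequently $\partial\Phi(y)$ is the convex hull of the slopes that are active at $y$ [5, Section VI.4.4]. Define

$$F(x)=\tfrac L2\|x\|^2-\ell\min_y\big(\Phi(y)+\tfrac12\|x-y\|^2\big).$$

A Moreau envelope is convex with $1$-Lipschitz gradient, so $F\in\mathcal C(m,L)$. If $x=y+p$ with $p\in\partial\Phi(y)$, then $\nabla F(x)=Lx-\ell p$ and

$$2\langle\nabla F(x),x\rangle-2F(x)-\mu\|x\|^2=\ell\,Q(y,p),\qquad Q(y,p)=\|y\|^2+2\Phi(y)-\vartheta^2\|y+p\|^2.$$

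We show that $Q\ge0$. It is concave in $p$, so it suffices to consider active slopes. The slope $0$ is immediate. The symmetry $A^Z_{t+\tau}(x_ty)=e^{-2\sigma t}A_\tau^Z(y)$ reduces the other cases to $p=Z$ with $A_0^Z(y)=\Phi(y)$.

- If $Z=P$, expanding gives $Q=(1-\vartheta^2)\big(\|y-Y\|^2+2\langle1,y-Y\rangle\big)$. This is nonnegative by (a).
- If $Z\ne P$, then $A_0^Z(y)\ge0$ gives $\|y\|\ge\gamma_Z/\|Z\|$. By (b), $\vartheta(\|y\|+\|Z\|)\le\|y\|$, so $Q\ge0$.

Since $\Phi(0)=0=\min\Phi$, we have $F(0)=0$ and $\nabla F(0)=0$. The function $F(tx)/t-\frac\mu2t\|x\|^2$ is then nondecreasing in $t>0$ and tends to $0$ as $t\to0$. Hence $F\ge\frac\mu2\|\cdot\|^2$, so $X^*=\{0\}$ and $F\in q\mathcal S_\mu$.

Finally,

$$A_t^Z(Yx_{t+\tau})=\Gamma e^{-2\sigma(t+\tau)}-e^{-2\sigma t}\chi_Z(\tau).\tag{15}$$

So $A_t^P$ is active at $Yx_t$, and $\nabla F(x_t)=(L-\ell P)x_t=cx_t$. This is equation (1). The bound on $\rho_m$ follows from $F(x_t)\ge\frac\mu2e^{-2\sigma t}$. ∎

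### 5.4 Proof of Theorem 3

Let $w_*=\ell\vartheta+m>\mu$, so that $k=\mu/w_*$. All limits below refer to either regime of (2). In both, $\alpha^2/w_*\to0$, $1-\vartheta\to b>0$ and $w_*/(w_*-m)\to\iota\in(0,1]$, for some constants $b,\iota$.

**Step 1: reduction.** On $I$, the function $w$ of (9) decreases from $+\infty$ to a limit smaller than $\mu$. It satisfies

$$2\sigma-\frac{2\alpha}3=\frac{2\sigma(\mu-a_0)}{3w},\qquad2\sigma=\frac{2\alpha}{3-(\mu-a_0)/w}.$$

Therefore, if $w\sim(1-\epsilon)w_*$ with $\epsilon\ge0$ fixed and small, then $\rho=2\sigma$ satisfies (2) with $k/(1-\epsilon)$ in place of $k$.

At $\sigma_*$, equation (10) reads $(a-m)^2+\delta^2w=(w_*-m)^2$. It gives $0\le w_*-a\le\delta^2$, so $w\sim w_*$. This proves the claim for $2\sigma_*$.

Theorem 1 gives $\rho_m\ge2\sigma_*$. It thus suffices to fix a small $\epsilon>0$, define $\sigma$ by $w=(1-\epsilon)w_*$, and show that eventually $\rho_m\le2\sigma$.

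**Step 2: the data.** Let $\xi>0$ have a fixed smooth density supported in $\{|\xi^2-1|\le\epsilon/2\}$, with $\mathbb E\xi^2=1$. Let $\nu$ be the law of $\omega=\sqrt w\,\xi$, and set $\zeta=\sigma/\sqrt w$, which tends to $0$.

As a polynomial in $\xi$, $Y/\vartheta$ converges coefficientwise to

$$Y_\infty=1-\iota\big(1-(1-\epsilon)\xi^2\big).$$

On the support, $1-2\epsilon\le Y_\infty\le1-\iota\epsilon/2$. So $\Gamma/\vartheta^2$ has a limit in $(0,2\epsilon]$, and $P$ converges to a real polynomial equal to $b+\mathcal O(\epsilon)$ on the support.

We take $\mathcal Z=\{P,P'\}$ with

$$P'=P-\frac{1-\vartheta}2\,n,\qquad n=1+\frac{\sigma\vartheta^2}{\langle sP,sY\rangle}\,sP.$$

The ratio $\langle sP,sY\rangle/(\vartheta w)$ has a positive limit, so $n=1+\mathcal O(\zeta)$. Thus $P'$ converges to a real polynomial equal to $b/2+\mathcal O(\epsilon)$ on the support.

It follows that $\gamma_P/\vartheta\to b+\mathcal O(\epsilon)$ and $\gamma_{P'}/\vartheta\to b/2+\mathcal O(\epsilon)$. For small $\epsilon$, we eventually have $\gamma_Z\ge b\vartheta/4$ for both values of $Z$. Condition (b) eventually holds too, because $b^2/2>b^2/4$. Finally, $\langle n,sY\rangle=0$ by (13), so $\chi_Z'(0)=0$ for both $Z$ by (14).

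**Step 3: positivity of $\chi_Z$.** Set

$$\tilde\chi(r)=\frac1\vartheta\chi_Z\Big(\frac r{\sqrt w}\Big)=\frac{\gamma_Z}\vartheta+\frac\Gamma\vartheta e^{-2\zeta r}-e^{-\zeta r}R(r),\qquad R(r)=\frac1\vartheta\operatorname{Re}\mathbb E\big[\bar ZYe^{i\xi r}\big].$$

Two integrations by parts in $\xi$ give $|R(r)|\le C/r^2$, with $C$ uniform along the limit. Fix $S>0$ with $3C/S^2<b/4$. There are three ranges.

- If $|r|\ge S$ and $r\ge-1/\zeta$, then $\tilde\chi(r)\ge b/4-3C/S^2>0$.
- If $r\le-1/\zeta$, the arithmetic-geometric mean inequality gives $\tilde\chi(r)\ge e^{-\zeta r}\big(\sqrt{b\Gamma/\vartheta}-C\zeta^2\big)$. This is eventually positive, because $\Gamma/\vartheta$ is of order $\vartheta$ and $\zeta^2=o(\sqrt\vartheta)$. Indeed, $\vartheta$ tends to $0$ only when $m=0$ and $L\to\infty$, and in that case $\zeta^2=\mathcal O(\vartheta)$.
- On $[-S,S]$, $\tilde\chi$ converges in $C^2$ to $\mathbb E[Z_\infty Y_\infty(1-\cos\xi r)]$, where $Z_\infty>0$ is the limit of $Z$. This limit is positive for $r\ne0$ and has a positive second derivative at $0$. Moreover $\tilde\chi(0)=\tilde\chi'(0)=0$.

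So eventually $\chi_Z''(0)>0$ and $\chi_Z>0$ on $\mathbb R\setminus\{0\}$.

**Step 4: finite dimension.** Fix such parameters, and replace $\nu$ by its Gaussian quadrature measure with $J\ge4$ nodes. Moments of order at most $7$ are unchanged. Hence so are $w$, $\Gamma$, the polynomial $P'$, and the numbers $\gamma_Z$, $\|Z\|$, $\|Y\|$, $\chi_Z'(0)$ and $\chi_Z''(0)$.

As $J\to\infty$ these measures converge weakly to $\nu$, so $\chi_Z$ converges in $C^2$ on compact sets. Outside a compact set independent of $J$,

$$\chi_Z(\tau)\ge\gamma_Z+\Gamma e^{-2\sigma\tau}-\|Z\|\|Y\|e^{-\sigma\tau}>0.$$

So $\chi_Z\ge0$ for large $J$.

It remains to check (a). Suppose $A_0^P(y)=\Phi(y)$. Maximality in $t$ and (14) give $\langle sP,y-Y\rangle=0$. The inequality $A_0^{P'}(y)\le A_0^P(y)$ gives $\langle n,y-Y\rangle\ge0$. Together they yield $\langle1,y-Y\rangle\ge0$, and Lemma 3 concludes the proof. ∎

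### 5.5 Proof of Theorem 4

By rescaling time we may assume $\mu=2$, so that $\sqrt{2\mu}=2$. Take $m=0$. For $\alpha=2+\eta$ with $\eta\in(0,1)$, the value $\sigma=1$ lies in $I$, and

$$w=1,\qquad\Lambda(1)=L_0:=2+2\eta+\eta^2.$$

If $L<5$, then $L<L_0$ for $\eta$ close to $1$, so $\sigma_*>1$. This proves the second statement.

For the first statement, Theorem 1(i) gives $\rho_m\ge2$ at $\alpha=3$. If $\alpha\notin(2,3)$, the quadratic $\|x\|^2$ gives $\rho_m\le2\sigma_Q\le2$. The classes grow with $L$, and $\rho_{-L}\le\rho_0$. So it suffices to find, for each $\eta\in(0,1)$, some $L\le5.06$ with $\rho_0\le2$.

We apply Lemma 3 with $\sigma=1$, the single frequency $\omega=1$, and $\mathcal Z=\{P\}$. Here $H=\mathbb C$, $c=2+\eta-i\eta$, $L^2\Gamma=L-L_0$, and

$$L^2\chi_P(\tau)=(L-L_0)|1-e^{s\tau}|^2-L\eta N(\tau),\qquad N(\tau)=e^{-\tau}(\cos\tau+\sin\tau)-1.$$

From $N'=-2e^{-\tau}\sin\tau$ we see that $N<0$ on $[-5\pi/4,\infty)\setminus\{0\}$. For $t=-\tau\ge5\pi/4$,

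$$\frac{N(\tau)}{|1-e^{s\tau}|^2}\le\frac{\sqrt2\,e^{-t}\,|\sin(t-5\pi/4)|}{(1-e^{-t})^2}\le\frac{e^{-3\pi/2}}{(1-e^{-5\pi/4})^2}<0.01.$$

The ratio on the left is positive at $\tau=-2\pi$ and tends to $0$ at $-\infty$. It therefore attains a maximum $\Theta\in(0,0.01)$. Choose

$$L=\frac{L_0}{1-\Theta\eta}<5.06.$$

Then $\Gamma>0$, $\gamma_P=\lim_{\tau\to+\infty}\chi_P(\tau)>0$, and $\chi_P\ge0$. Moreover $\chi_P$ has a smallest zero $\tau_*<0$.

We check (a). By (14), the set where $A_0^P=\Phi$ lies on the line $y(v)=Y+v(1+i)P$, $v\in\mathbb R$. On this line $A_0^P=\Gamma+v|P|^2$. The set contains $Yx_{\tau_*}$, where $A_0^P=\Gamma e^{-2\tau_*}>\Gamma$. So $Yx_{\tau_*}=y(v_*)$ with $v_*>0$.

By (15), the affine function $A^P_{-\tau_*}-A_0^P$ vanishes at $y(0)$ and equals $-e^{2\tau_*}\chi_P(2\tau_*)<0$ at $y(v_*)$. It is therefore positive for $v<0$, so $A_0^P$ can be active only when $v\ge0$. For such $v$,

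$$\langle1,y(v)-Y\rangle=v\,\frac{L-2-2\eta}L\ge0.$$

Lemma 3 now gives $\rho_0\le2$. ∎

### 5.6 Proof of Theorem 5

The notation of this subsection is that of Section 4. We normalize $L=1$ and $F^*=0$. All constants, including those in $\mathcal O(\cdot)$, depend only on $\varepsilon$, and $r$ is small.

We have $s_n\in\partial\psi(x_n)$. Set

$$A_n=g_{n-1}+s_n,\qquad B_n=g_n+s_n,\qquad e_n^2=\|A_n\|^2+\|B_n\|^2.$$

For $n\ge0$, the scheme gives

$$x_n-y_{n-1}=v_n-A_n,\qquad v_{n+1}=\beta\big(v_n-\tfrac\gamma2(B_n+A_{n+1})\big).\tag{16}$$

In particular, $\Delta:=x_{n+1}-x_n=v_n+v_{n+1}-A_{n+1}$.

The convex models $F_n(x)=f(y_n)+\langle g_n,x-y_n\rangle+\psi(x)$ lie below $F$. They satisfy $A_n\in\partial F_{n-1}(x_n)$ and $B_n\in\partial F_n(x_n)$. We also write $u_n=x_n-x_n^*$, $h_n=\frac12\|u_n\|^2$ and $J_n=\langle u_n,v_n\rangle$.

**Step 1: a mechanical energy.** Let

$$U_n=F_{n-1}(x_n)+\tfrac12\|v_n-A_n\|^2-\tfrac12\|v_n\|^2.$$

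The descent lemma gives $U_n\ge F(x_n)-\frac12\|v_n\|^2$. Apply (6) to $f$ with $x=y_n$ and $y=y_{n-1}$. Since $g_n-g_{n-1}=B_n-A_n$, we get

$$F_n(x_n)\le U_n+\langle B_n,v_n\rangle-\tfrac12\|B_n\|^2.$$

From $F_n(x_{n+1})\le F_n(x_n)+\langle A_{n+1},\Delta\rangle$ we get

$$U_{n+1}\le F_n(x_n)+\langle A_{n+1},v_n\rangle-\tfrac12\|A_{n+1}\|^2.$$

Put $c=\gamma\varepsilon/4$. Expanding $\|v_{n+1}\|^2$ with (16) and adding these two bounds, multiplied by $\gamma$, yields

$$\gamma U_{n+1}+\beta^{-2}\|v_{n+1}\|^2\le\gamma U_n+\|v_n\|^2-2c\big(\|B_n\|^2+\|A_{n+1}\|^2\big).$$

As $\gamma U_n+\|v_n\|^2\ge0$, it follows that $e_n\to0$. Moreover, $W_n=\gamma U_n+\|v_n\|^2+c(\|A_n\|^2-\|B_n\|^2)$ satisfies

$$W_{n+1}\le W_n-6r\|v_{n+1}\|^2-c(e_n^2+e_{n+1}^2).\tag{17}$$

**Step 2: use of quasi-strong convexity.** For $j\in\{n-1,n\}$, let $b(x)=f(x)-f(y_j)-\langle g_j,x-y_j\rangle$. This function is convex and nonnegative with $1$-Lipschitz gradient, so $\|\nabla b\|^2\le2b$. The midpoint of $y_{n-1}$ and $y_n$ is $\bar y=x_n+A_n/2$. Hence

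$$b(x_n)\le2b(\bar y)+\tfrac14\|A_n\|^2\le b(y_{n-1})+b(y_n)+\tfrac14\|A_n\|^2.$$

Also $b(y_{n-1})+b(y_n)\le\langle g_n-g_{n-1},y_n-y_{n-1}\rangle=\langle B_n-A_n,2v_n-A_n\rangle$. We conclude that

$$F(x_n)-F_j(x_n)=\mathcal O(e_n\|v_n\|+e_n^2).\tag{18}$$

Let $G\in\{A_n,B_n\}$ be the corresponding subgradient. Then $F(x_n-\varepsilon u_n)\ge F_j(x_n)-\varepsilon\langle G,u_n\rangle$. Together with (5) at $\tau=\varepsilon$, this gives

$$\langle G,u_n\rangle\ge F(x_n)+\gamma\kappa h_n-\mathcal O(e_n\|v_n\|+e_n^2).\tag{19}$$

**Step 3: the Lyapunov inequality.** Define $\mathcal E_n=W_n+2rJ_n+r^2h_n$ and $N_n=F(x_n)+\|v_n\|^2$. By (18), $\mathcal E_n=\mathcal E_n^0+\mathcal O(e_n\|v_n\|+e_n^2)$, where

$$\mathcal E_n^0=\gamma F(x_n)+\|v_n\|^2+2rJ_n+r^2h_n\ge\gamma\varepsilon F(x_n)+\|v_n+ru_n\|^2.$$

Here we used quadratic growth in the form $r^2h_n\le\gamma^2F(x_n)$. Thus $N_n=\mathcal O(\mathcal E_n^0)$, and Young's inequality gives a constant $K$ with

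$$N_n/K\le\mathcal E_n+Ke_n^2.\tag{20}$$

Fix $n$, and write $N=N_n$ and $e^2=e_n^2+e_{n+1}^2$. Let $\mathcal R$ denote any term that is $\mathcal O(e\sqrt N+e^2+rN)$. We have $r\|u_n\|\le\sqrt{2N}$, and both $v_{n+1}-v_n$ and $\Delta-2v_n$ are $\mathcal O(r\sqrt N+e)$.

Since $X^*$ is convex,

$$\|u_{n+1}-u_n\|\le\|\Delta\|,\qquad0\le h_{n+1}-h_n-\langle u_n,\Delta\rangle\le\tfrac12\|\Delta\|^2.$$

Consequently,

$$r^2h_{n+1}=r^2h_n+2r^2J_n+r\mathcal R,\qquad\kappa h_{n+1}=\kappa h_n+\mathcal R.\tag{21}$$

Also $F(x_{n+1})\ge F_n(x_n)+\langle B_n,\Delta\rangle=F(x_n)+\mathcal R$. So (19), at indices $n$ and $n+1$, bounds both $\langle B_n,u_n\rangle$ and $\langle A_{n+1},u_{n+1}\rangle$ from below by $F(x_n)+\gamma\kappa h_n+\mathcal R$. By (16),

$$\begin{aligned}J_{n+1}&\le\beta\Big(J_n+\|\Delta\|\,\|v_n-\tfrac\gamma2B_n\|-\tfrac\gamma2\langle B_n,u_n\rangle-\tfrac\gamma2\langle A_{n+1},u_{n+1}\rangle\Big)\\&\le(1-3r)J_n+2\|v_n\|^2-\gamma F(x_n)-r^2h_n+\mathcal R.\end{aligned}$$

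Combining this with (17) and (21), we obtain

$$\mathcal E_{n+1}\le\mathcal E_n-2r\mathcal E_n^0-ce^2+r\mathcal R=(1-2r)\mathcal E_n-ce^2+r\mathcal R.$$

For small $r$, Young's inequality gives $r\mathcal R\le\frac c2e^2+K'r^2N$ for some constant $K'$. Using (20), and reducing $r$ again if necessary,

$$\mathcal E_{n+1}\le q\,\mathcal E_n-\tfrac c4e_n^2,\qquad q=1-2r+KK'r^2\in(0,1).\tag{22}$$

**Step 4: the energy is nonnegative.** Take $r$ so small that $q+\frac c{4K}>1$. Suppose $\mathcal E_n<0$ for some $n$. By (20), $Ke_n^2\ge-\mathcal E_n$, so (22) gives $\mathcal E_{n+1}\le(q+\frac c{4K})\mathcal E_n$. By induction the energy tends to $-\infty$. Then $e_n\to\infty$ by (20), which contradicts Step 1.

Hence $\mathcal E_n\ge0$ for all $n$, and (22) gives $\frac c4e_n^2\le\mathcal E_n\le q^n\mathcal E_0$. By (20), $F(x_n)=\mathcal O(q^n\mathcal E_0)$.

Finally, $A_0=y_{-1}-x_0\in\partial F_{-1}(x_0)$ gives $F(x_0)\le U_0\le F(y_{-1})-\frac12\|A_0\|^2$. Therefore

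$$\mathcal E_0\le\gamma U_0+c\|A_0\|^2+F(x_0)\le2F(y_{-1}),$$

which completes the proof. ∎
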